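# How Much Budget Flexibility Is Enough? Sharp Rates for Restless Bandits with Flexible Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit with flexible budget (F-RMAB), $N$ arms share a budget that is pooled over windows of $F$ rounds. Rodriguez-Diaz et al. (2023) proved that pooling helps by an unquantified amount, for a two-state process with an infinitely long window. We determine how the benefit depends on the window length. For heterogeneous multi-action arms, we give a policy that comes within $O(1/\sqrt{NF})$ per arm and round of the linear programming bound. It needs only the mixing assumption under which $O(1/\sqrt N)$ is known for fixed budgets. For identical arms we show that this rate is tight at critical budgets, and we find its exact constant as $F\to\infty$, uniformly in $N$. The constant depends on $F/N$, because the arms can carry budget from one window to the next. For the original two-state process we determine the gap up to absolute constants in all parameters, and find a regime in which it decays only as $F^{-1/3}$.

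## 1 Introduction

A restless multi-armed bandit (RMAB) describes a planner who divides a scarce resource among $N$ independently evolving processes, such as patients in a health program or machines awaiting repair. The standard model caps spending in each round. Rodriguez-Diaz et al. (2023) introduced F-RMABs, which cap only the total spent in a window of $F$ rounds.

Their Theorem 1 shows that this freedom has value. It concerns a two-state process with failure probability $p\ge N^{-1/2}$ and per-round budget $(1+o(1))pN/(1+p)$. When one window covers the whole horizon $H\to\infty$, a flexible policy earns at least $(1-o(1))/(1+p)$ per arm and round. Every fixed-budget policy stays below $1/(1+p)$ by a margin independent of $H$. The theorem does not quantify this margin, and it covers neither finite windows nor other arms.

A planner choosing between weekly and monthly budgets needs those answers. The main difficulty is that windows interact. Arms neglected when one window runs out of money need extra resources in the next, so shortfalls may compound. Conversely, a good policy can exploit this effect to move spending between windows.

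Our contributions are as follows: (i) we give a feasible policy with loss $O(1/\sqrt{NF})$ for heterogeneous arms; (ii) for identical arms, we identify the exact leading term of the optimal loss through a one-dimensional control problem; (iii) we deduce a matching lower bound at critical budgets for all $N$ and $F$; and (iv) we resolve the two-state process uniformly in $N$, $F$ and $p\le1/2$.

## 2 Related Work

The usual benchmark for RMABs is the linear programming (LP) relaxation of Whittle (1988). With a fixed per-round budget, the long-run gap to the LP is $O(1/\sqrt N)$ under mixing conditions, for identical arms (Hong et al. 2023, 2024a) and for fully heterogeneous arms (Zhang, Hong, and Wang 2025). Our Theorem 1 gains a factor $\sqrt F$ over the last result, for one resource and under the same mixing assumption. Our policy borrows the idea of copying simulated arms from Hong et al. (2023).

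Smaller fixed-budget gaps are known when the LP is non-degenerate and the dynamics are stable (Gast, Gaujal, and Yan 2023; Hong et al. 2024b, 2026). The two-state process of Rodriguez-Diaz et al. is degenerate, so these results do not cover it. Yan, Wang, and Ying (2024) treat degenerate RMABs by Gaussian approximation, with a fixed horizon and per-round budgets.

A single budget over the whole horizon is standard in revenue management. There, degeneracy is known to cause a gap of order $\sqrt H$ in total reward (Bumpensanti and Wang 2020; Vera and Banerjee 2021). Our limit $F\gg N$ is the analogue of that effect. The interaction between successive budgets has no counterpart in those models. We describe it by a cash balance problem in the spirit of Eppen and Fama (1969).

## 3 Flexible Budget RMABs

We set up the arms in §3.1, define the budget constraint in §3.2, and state our results in §3.3.

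### 3.1 Background: Restless Multi-Armed Bandits

Arm $n$ is a Markov decision process (MDP) with finite state space $\mathcal S$, finite action set $\mathcal A$, kernel $P_n$, expected reward $r_n(s,a)\in[0,1]$ and cost $c_n(s,a)\in[0,1]$. The passive action $0$ is free. Arms move independently given their actions. The per-round budget is $B=\alpha N$, where $\alpha\in(0,1]$.

Let $y_n$ range over the stationary state-action distributions of arm $n$. The LP relaxation is
$$R^{\rm LP}=\max\Big\{\frac1N\sum_n r_n\cdot y_n:\ \sum_n c_n\cdot y_n\le B\Big\}.$$
An optimal solution gives each arm a policy $\bar\pi_n(a\mid s)\propto y_n(s,a)$, taken uniform in states of zero mass. Write $\bar P_n$ for its transition matrix, $\mu_n$ for the state marginal of $y_n$, and $\bar c_n=c_n\cdot y_n$. We use the $\ell_1$ norm for distributions and the maximum norm for functions.

**Assumption 1.** For some optimal solution and some integer $\tau$, we have $\|\bar P_n^\tau(s,\cdot)-\mu_n\|\le 1/e$ for all $n$ and $s$.

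### 3.2 Definition

The horizon $H=KF$ consists of $K$ consecutive windows of $F$ rounds. A policy is *feasible* if it spends at most $FB$ in each window, with probability one. Rodriguez-Diaz et al. define one flexible window and repeat it in their experiments. We use the repeated form. The two forms agree for $F=1$ and $F=H$, which are the cases their theorem compares.

Let $R_{F,H}$ be the largest expected total reward of a feasible policy, divided by $NH$. Define
$$\mathrm{Gap}(N,F)=R^{\rm LP}-\lim_{K\to\infty}R_{F,KF}.$$
The limit exists because a window is one step of a finite MDP (Puterman 1994). The gap is nonnegative because limiting state-action frequencies satisfy the LP constraints. All our bounds hold for every initial state.

### 3.3 Benefit of Flexible Budgets

**Theorem 1.** *Under Assumption 1 there are $F_0$ and $C$, depending only on $\tau$, $|\mathcal S|$ and $\alpha$, such that for all $N$, all $F\ge F_0$ and all $H=KF$,*
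$$R_{F,H}\ \ge\ R^{\rm LP}-\frac{C}{\sqrt{NF}}-\frac CH .$$

Shorter windows are covered by Theorem 1 of Zhang, Hong, and Wang (2025), which gives $\mathrm{Gap}(N,1)=O(1/\sqrt N)$ under Assumption 1. Since $\mathrm{Gap}(N,F)\le\mathrm{Gap}(N,1)$, we obtain $\mathrm{Gap}(N,F)=O(1/\sqrt{NF})$ for every $F$.

For the exact asymptotics we take identical arms and drop the index $n$. Let $V(\alpha')$ be the value of the one-arm LP with budget $\alpha'$, so that $R^{\rm LP}=V(\alpha)$.

**Assumption 2.** The arms are identical. The one-arm LP has a unique optimal solution $y^*$, it satisfies $c\cdot y^*=\alpha$, and $\bar P$ is irreducible and aperiodic.

The function $V$ is concave, nondecreasing and piecewise linear. Let $\lambda_+\ge\lambda_-\ge0$ be its left and right slopes at $\alpha$. We call the budget *critical* if $\lambda_+>\lambda_-$. Let $\sigma^2$ be the asymptotic variance per round of one arm's cumulative cost under $\bar\pi$.

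**Theorem 2.** *Under Assumption 2, let $\kappa$ be the function defined in Eq. (4). There are a constant $C$ and a sequence $\delta_F\to0$, depending only on the arm and $\alpha$, such that for all $N$, $F$ and $H=KF$,*
$$\left|R^{\rm LP}-R_{F,H}-\frac{\kappa\big(\sqrt{F/N}\big)}{\sqrt{NF}}\right|\le\frac{\delta_F}{\sqrt{NF}}+\frac CH .$$
*The function $\kappa$ is continuous and nondecreasing, and its limit at infinity is*
$$\kappa_\infty=\frac{(\lambda_+-\lambda_-)\,\sigma}{\sqrt{2\pi}}.$$
*If $\kappa_\infty>0$, then $\kappa(0+)>0$.*

**Corollary 1.** *Under Assumption 2, at a critical budget with $\sigma>0$, we have $\mathrm{Gap}(N,F)=\Theta(1/\sqrt{NF})$ uniformly over all $N,F\ge1$.*

*Proof.* The upper bound was noted above. A policy that is feasible for windows of length $F$ is feasible for windows of length $mF$, so $\mathrm{Gap}(N,F)\ge\mathrm{Gap}(N,mF)$. Fix $m$ so that $\delta_{F'}\le\kappa(0+)/2$ for all $F'\ge m$, and apply Theorem 2. □

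Thus, at such a budget, a window of length $F$ leaves a $\Theta(F^{-1/2})$ fraction of the fixed-budget gap, whatever the number of arms.

**The two-state process.** Each arm is bad ($0$) or good ($1$). A pull costs $1$ and makes the arm good in the next round. Without a pull, a bad arm stays bad and a good arm turns bad with probability $p\in(0,1)$. The reward is the next state, and $\alpha=p/(1+p)$.

Stationarity means $y(0,1)=p\,y(1,0)$. The LP therefore maximizes $y(1,0)+y(1,1)$ subject to
$$p\,y(1,0)+y(1,1)\le\alpha',\qquad (1+p)\,y(1,0)+y(1,1)\le1 .$$
Hence $V(\alpha')=\min\{\alpha'/p,\ 1-p+p\alpha'\}$ on $[0,1]$. At $\alpha$, the unique solution pulls exactly the bad arms, and its chain has second eigenvalue $-p$. Assumption 2 holds with
$$\lambda_+=1/p,\qquad \lambda_-=p,\qquad \sigma^2=p(1-p)/(1+p)^3 .$$
For every fixed $N$ and $p$, Theorem 2 now gives
$$R_{H,H}=\frac1{1+p}-(1+o(1))\,\frac{(1-p)^{3/2}}{\sqrt{2\pi\,p(1+p)\,NH}}\qquad(H\to\infty),$$
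and Corollary 1 gives $\mathrm{Gap}(N,1)=\Theta(1/\sqrt N)$. These sharpen both inequalities of Rodriguez-Diaz et al., with no restriction on $p$ and no slack in the budget.

Their theorem also lets $p$ shrink with $N$. The next result is uniform in $p$.

**Theorem 3.** *In the two-state process, let $p\le1/2$ and suppose $B=pN/(1+p)$ is an integer. For all $F\ge1$, up to absolute constant factors,*
$$\mathrm{Gap}(N,F)\asymp\min\left\{\frac1{\sqrt N},\ \ \frac1{\sqrt{NF}}+\frac1{(pN^2F)^{1/3}},\ \ \frac1{\sqrt{pNF}}\right\}.$$
*The upper bound is attained by pulling bad arms until the window's budget runs out.*

When $p\ge N^{-1/2}$, as in the original theorem, there are three regimes.

| Window length | Order of the gap |
|---|---|
| $F\le p^2N$ | $(NF)^{-1/2}$ |
| $p^2N\le F\le N/p$ | $(pN^2F)^{-1/3}$ |
| $F\ge N/p$ | $(pNF)^{-1/2}$ |

Theorem 1 is proved in §4.1. Theorems 2 and 3 are proved in Appendix A.

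## 4 Solving Under Flexible Budgets

We first show how to make an almost feasible plan feasible. We then describe the control problem that selects the best plan.

### 4.1 Repairing a Plan

A *plan* is a policy for a simulated copy of the arms, started from any initial distribution. It may violate the budget. We require only that, in the first $\lfloor F/2\rfloor$ rounds of each window, the copies follow the policies $\bar\pi_n$ independently.

Fix $\eta\in(0,1]$. If $S_t$ is the plan's cost in the first $t$ rounds of window $k$, its *violation* is
$$W_k=\max_{0\le t\le F}\big(S_t+\eta(F-t)B-FB\big)^+ .$$
This measures how far the plan falls short of reserving $\eta B$ for each remaining round.

**Algorithm 1: Repair (one window)**

**Input:** a plan and an integer $t_0$.

1. Let $D$ be the number of arms whose state differs from that of their copy. Let $\mathcal N$ consist of these arms together with the $D$ arms of largest $\bar c_n$.
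2. Each arm outside $\mathcal N$ *tracks* its copy, meaning that it proposes the copy's action.
3. Each arm in $\mathcal N$ proposes action $0$ for $t_0$ rounds. It then follows $\bar\pi_n$ independently until its state equals that of its copy, and tracks from then on.
4. Execute the proposals while the window's budget allows. In the first round where it does not, replace proposals by $0$, most expensive first, until they fit. Play $0$ on all arms for the rest of the window.
5. When a tracking arm's proposal is executed, give its copy the observed transition. Simulate all other transitions of the copies independently.

The idle rounds in step 3 save enough to pay for bringing the mismatched arms back. This is what stops shortfalls from compounding.

**Lemma 1.** *Suppose the policies $\bar\pi_n$ satisfy the mixing bound of Assumption 1 and $\sum_n\bar c_n=B$. There are $t_0,F_0,C$, depending only on $\tau,|\mathcal S|,\alpha$, with the following property. For $F\ge F_0$, Algorithm 1 is feasible, and its expected total reward is at least that of the plan minus*
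$$CN+\frac C\eta\sum_{k=1}^K(1+\mathbb E W_k).$$

*Proof.* Step 4 ensures feasibility. The joint law is unchanged if we draw the simulation first and let tracking arms inherit its transitions. We can then also define the *untrimmed* run of a window, in which every proposal is executed. Condition on the history before the window.

**Cost of rejoining.** Two independent $\bar P_n$-chains agree after $\tau$ rounds with probability at least $(1-1/e)^2/|\mathcal S|$, by Cauchy–Schwarz. Their meeting time $\zeta_n$, counted from round $t_0$, therefore has a geometric tail.

For $n\in\mathcal N$, set $\theta_n=\zeta_n$ if $t_0+\zeta_n\le\lfloor F/2\rfloor$, and $\theta_n=F$ otherwise. For $F\ge4t_0+4$ we have $\theta_n\le4\zeta_n$. Let $\omega_n$ be the copy's cost in the first $t_0$ rounds. There is a constant $C_1$, independent of $t_0$, such that
$$\mathbb E\theta_n\le C_1,\qquad \mathbb E\theta_n^2\le C_1,\qquad \mathbb E\omega_n\ge t_0\bar c_n-C_1 .$$
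The untrimmed cumulative cost $S'_t$ satisfies $S'_t\le S_t+\Xi$ for all $t$, where
$$\Xi=\Big(\sum_{n\in\mathcal N}(\theta_n-\omega_n)\Big)^+ .$$
The summands are independent, $|\mathcal N|\le2D$, and $\sum_{\mathcal N}\bar c_n\ge\alpha D$. Take $t_0=\lceil(4C_1+1)/\alpha\rceil$. The sum then has mean $-m\le-D$ and variance at most $CD$. If $D=0$, then $\Xi=0$. Otherwise the inequality $x^+\le(x+m)^2/(4m)$ gives $\mathbb E\Xi\le C$.

**Cost of trimming.** Put $U=W_k+\Xi$, so that $S_t'\le FB-\eta(F-t)B+U$. Suppose trimming begins in round $t$.

If $t<F$, then $\eta(F-t)B<U$. The number of altered arm-rounds is at most $N(F-t+1)\le2U/(\eta\alpha)$.

If $t=F$, the excess is at most $U$ and the remaining budget is at least $(\eta B-U)^+$. We must remove at most a fraction $U/(\eta B)$ of that round's proposed cost. Removing the most expensive proposals first alters at most $1+U/(\eta\alpha)$ arms.

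In either case, at most $A_k=1+2U/(\eta\alpha)$ arm-rounds are altered.

**Summing over windows.** Write $D_k$ for $D$ in window $k$. An arm can end the window mismatched only if it was altered or has $\theta_n=F$. The latter has probability at most $C_1/F$. For $F\ge4C_1$,
$$\mathbb ED_{k+1}\le\tfrac12\mathbb ED_k+\mathbb EA_k,\qquad\text{so}\qquad\sum_k\mathbb ED_k\le2N+2\sum_k\mathbb EA_k .$$
The reward lost in window $k$ is at most $\sum_{\mathcal N}(t_0+\theta_n)+A_k$, whose mean is at most $C\,\mathbb ED_k+\mathbb EA_k$. Summing proves the lemma. □

*Proof of Theorem 1.* If $\sum_n\bar c_n<B$, add $N$ fictitious one-state arms with zero reward, each spending $(B-\sum_n\bar c_n)/N$ per round under its policy. This halves $\alpha$ and lets us assume $\sum_n\bar c_n=B$.

Start the copies independently from $\mu_n$ and let them follow $\bar\pi_n$ forever. This plan earns $R^{\rm LP}$. Let $c_n^{\bar\pi}(s)$ be the mean cost in state $s$. The functions $g_n=\sum_{j\ge0}\bar P_n^j(c_n^{\bar\pi}-\bar c_n)$ are bounded by $C$ and have mean zero under $\mu_n$.

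Let $G_t=\sum_ng_n(s_n^t)$. Then $S_t-tB=G_0-G_t+M_t$ for a martingale $M$. Independence gives $\mathbb EG_t^2\le CN$ and $\mathbb EM_F^2\le CNF$. With $\eta=1$, Doob's inequality yields
$$\mathbb EW_k\le2\Big(\sum_{t=0}^F\mathbb EG_t^2\Big)^{1/2}+2(\mathbb EM_F^2)^{1/2}\le C\sqrt{NF}.$$
Apply Lemma 1 and divide by $NH$. □

### 4.2 Carrying Budget Across Windows

Now suppose Assumption 2 holds, and set
$$\lambda=\frac{\lambda_++\lambda_-}2,\qquad b=\frac{\lambda_+-\lambda_-}2,\qquad\varepsilon=\sqrt{F/N}.$$
Define the cost and reward biases
$$g=\sum_{j\ge0}\bar P^j(c^{\bar\pi}-\alpha),\qquad h=\sum_{j\ge0}\bar P^j(r^{\bar\pi}-R^{\rm LP}).$$
Let $Pg(s,a)$ be the expectation of $g$ at the next state. On $\mathcal S\times\mathcal A$, define
$$w=c-\alpha+Pg-g,\qquad\Delta=\lambda w-(r-R^{\rm LP}+Ph-h).\tag{1}$$
Here $w$ is the total extra spending caused by one action, and $\Delta$ is that action's regret at price $\lambda$.

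An *excursion* runs one arm from $\mu$ for finitely many rounds under a time-dependent randomized Markov policy. If its state-action laws are $y_1,\dots,y_L$ and its final state law is $\nu$, we associate with it the triple
$$u=\sum_t(c\cdot y_t-\alpha),\qquad i=\nu\cdot g,\qquad d=\sum_t\Delta\cdot y_t .\tag{2}$$
Played at the end of a window, it spends an extra $u$ now, leaves a debt $i$ to the future, and has regret $d$. Let $\mathcal E$ be the set of all these triples.

A long window's cost per arm fluctuates by about $\varepsilon\sigma Z$, where $Z$ is standard normal. This motivates the operator
$$(\mathcal T\varphi)(i_0)=\mathbb E\inf_{(u,i,d)\in\mathcal E}\big\{b\,|i_0+\varepsilon\sigma Z+u|+d+\varphi(i)\big\}.\tag{3}$$
The planner inherits a debt, observes a shock, chooses an excursion, and clears the remaining imbalance at unit cost $b$. Put
$$\varphi_m=\mathcal T^m0,\qquad\kappa(\varepsilon)=\lim_{m\to\infty}\frac{\varphi_m(0)}{m\varepsilon}.\tag{4}$$

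**Proposition 1.** *The limit in (4) exists. Each $\varphi_m$ is convex and $b$-Lipschitz, and $|\varphi_m(0)-m\varepsilon\kappa(\varepsilon)|\le b\|g\|$. The function $\kappa$ is continuous and nondecreasing, and*
$$\kappa_\infty-2b\|g\|/\varepsilon\le\kappa(\varepsilon)\le\kappa_\infty .$$
*If $b\sigma>0$, then $\kappa(0+)>0$.*

The dependence on $F/N$ can be large. In the two-state process with rational $p\le1/2$, let $N\to\infty$ and then $F\to\infty$ in Theorems 2 and 3. This shows that $\kappa(0+)$ is bounded by an absolute constant, whereas $\kappa_\infty$ has order $p^{-1/2}$.

### 4.3 Complexity Analysis

The policy of Theorem 1 solves one LP with $N|\mathcal S||\mathcal A|$ variables and sorts the values $\bar c_n$ once. It then draws $O(N)$ samples per round and performs at most one sort per window. Its work per round does not grow with $F$ or $H$.

## 5 Conclusion

Pooling a budget over $F$ rounds reduces the worst-case gap to the LP bound from order $1/\sqrt N$ to order $1/\sqrt{NF}$. For identical arms, the exact constant is the value of a cash balance problem in which the arms store budget. The exact result requires Assumption 2, and at non-critical budgets it says only that the long-run gap is $o(1/\sqrt{NF})$ as $F\to\infty$. Exact asymptotics for fully heterogeneous arms remain open.

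## A Theory

In A.1 and A.2, the constants $C$ and $\gamma\in(0,1)$ depend only on the arm and $\alpha$.

### A.1 Proof of Proposition 1

**Duality.** For $\lambda'\in[\lambda_-,\lambda_+]$, the distribution $y^*$ maximizes $(r-\lambda'(c-\alpha))\cdot y$ over stationary $y$. LP duality gives a function $h'$ with
$$r-\lambda'(c-\alpha)+Ph'-h'\le R^{\rm LP},$$
with equality on the support of $y^*$. Since $\bar P$ is irreducible, the equalities force $h'=h-\lambda'g$ up to a constant. Taking $\lambda'=\lambda_\pm$ yields
$$\Delta\ge b|w|,\qquad\Delta=0\text{ on the support of }y^*.\tag{5}$$

Suppose $b>0$. Any stationary policy supported on exactly the zeros of $\Delta$ has an irreducible chain. By (1) and (5), it has mean cost $\alpha$ and mean reward $R^{\rm LP}$. Uniqueness of $y^*$ therefore implies that each state has just one action with $\Delta=0$. So $\bar\pi$ is deterministic, and
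$$\mathbf 1\{a\ne\bar\pi(s)\}\le C\Delta(s,a)\qquad(b>0).\tag{6}$$

Formula (2) also makes sense for a path started from any law $\nu_0$. Telescoping gives
$$u+i-\nu_0\cdot g=\sum_tw\cdot y_t,\qquad\text{hence}\qquad d\ge b\,|u+i-\nu_0\cdot g|.\tag{7}$$
For excursions, $\nu_0\cdot g=\mu\cdot g=0$.

**Existence and shape.** Prefixing an excursion with rounds of $\bar\pi$ leaves its triple unchanged. Excursions of equal length are the nonnegative solutions of linear flow equations. Hence $\mathcal E$ is convex and contains $0$. By induction, $\varphi_m(i_0)$ is jointly convex in $(i_0,\varepsilon)$. It is $b$-Lipschitz in $i_0$ by (3).

The operator $\mathcal T$ is monotone, commutes with adding constants, and evaluates $\varphi$ only on $\mathcal I=[-\|g\|,\|g\|]$. Therefore
$$|\varphi_{m+n}(0)-\varphi_m(0)-\varphi_n(0)|\le b\|g\| .$$
This gives the limit and the stated error bound. The function $\varepsilon\kappa(\varepsilon)$ is convex and vanishes at $0$, so $\kappa$ is continuous and nondecreasing.

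**Bounds.** Always choosing $0\in\mathcal E$ gives $\kappa\le b\sigma\,\mathbb E|Z|=\kappa_\infty$. By (7), for $i_0\in\mathcal I$,
$$b|i_0+\varepsilon\sigma Z+u|+d\ge b|i_0+\varepsilon\sigma Z-i|\ge b\varepsilon\sigma|Z|-2b\|g\|,$$
which gives the lower bound on $\kappa$.

Finally, let $b>0$. By (6), an excursion has $\|\nu-\mu\|\le Cd$. Together with (7), this gives $d\ge b'(|u|+|i|)$ for some constant $b'\in(0,b]$. Induction yields $\varphi_m(i_0)\ge mb'\varepsilon\sigma\,\mathbb E|Z|-b'|i_0|$. Hence $\kappa\ge b'\sigma\,\mathbb E|Z|$. □

### A.2 Proof of Theorem 2

The properties of $\kappa$ follow from Proposition 1. It suffices to prove the estimate for large $F$.

Within window $k$, let $X_t$ be the empirical state distribution after $t$ rounds, and $Y_t$ the empirical state-action distribution in round $t$. Put
$$I_k=X_0\cdot g,\qquad M_t=\sum_{j\le t}(X_j\cdot g-Y_j\cdot Pg),\qquad\ell_k=\sum_{t=1}^F\big[\Delta\cdot Y_t+\lambda(\alpha-c\cdot Y_t)\big].$$
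The process $M$ is a martingale. For any policy, feasible or not, with normalized reward $R$, telescoping (1) gives
$$\sum_{j\le t}(c\cdot Y_j-\alpha)=I_k+M_t-X_t\cdot g+\sum_{j\le t}w\cdot Y_j,\tag{8}$$
$$\Big|H(R^{\rm LP}-R)-\sum_k\mathbb E\ell_k\Big|\le C.\tag{9}$$
Since $K\varepsilon/H=1/\sqrt{NF}$, our task is to compare $\sum_k\mathbb E\ell_k$ with $K\varepsilon\kappa(\varepsilon)$.

**Lemma 2.** *Let $b>0$ and $\delta>0$. There is $C_\delta$ such that, for all large $F$, every $N$, every policy and starting state, and every $t\le F$, the 1-Wasserstein distance between $M_t/\varepsilon$ and $\sigma Z$ is at most*
$$\delta+\frac{C_\delta}F\Big(F-t+\sqrt F+\mathbb E\sum_{j\le t}\Delta\cdot Y_j\Big).$$

*Proof.* Let $v(s,a)$ be the variance of $g$ at the next state. Since $\bar\pi$ is deterministic, (8) gives $\sigma^2=v\cdot y^*$.

Reveal the transitions one arm at a time. Then $M_t/\varepsilon$ has increments at most $C/\sqrt{NF}$ and predictable variation $\Sigma=F^{-1}\sum_{j\le t}v\cdot Y_j\le C$.

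Apply the decomposition (8) with $v$ in place of $c$. The corresponding function $w$ vanishes on the actions of $\bar\pi$, so its absolute value is at most $C\Delta$ by (6). The corresponding martingale has second moment at most $CF$. Thus
$$\mathbb E|\Sigma-\sigma^2|\le\frac CF\Big(F-t+\sqrt F+\mathbb E\sum_{j\le t}\Delta\cdot Y_j\Big).$$

A sequence of martingales whose increments tend uniformly to zero, and whose predictable variations converge in probability to the constant $\sigma^2$, converges in law to $\sigma Z$ (Hall and Heyde 1980, Corollary 3.1). Bounded second moments upgrade this to Wasserstein convergence. Arguing by contradiction, there is $\delta'>0$ such that the distance is at most $\delta$ whenever $F$ is large and $\mathbb E|\Sigma-\sigma^2|\le\delta'$. Otherwise the distance is at most $C\le(C/\delta')\,\mathbb E|\Sigma-\sigma^2|$. □

**Lower bound on $R_{F,H}$.** Fix $\delta>0$, $\eta\in(0,1/2]$ and $\varepsilon_1>0$. We first treat $\varepsilon\le(1-\eta)\varepsilon_1$. Constants $C'$ may depend on these choices. We write $o(\varepsilon)$ for a term whose expected absolute value, divided by $\varepsilon$, tends to zero as $F\to\infty$, uniformly in $N$, $k$ and $K$. Note that $N^{-1/2}=o(\varepsilon)$.

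*Step 1: a finite menu.* Consider (3) at $\varepsilon_1$, with $i_0\in\mathcal I$ and any $b$-Lipschitz $\varphi$. We claim that restricting the infimum to a suitable finite set $\mathcal E_0\ni0$ raises (3) by at most $\delta\varepsilon_1$.

If $b=0$, take $\mathcal E_0=\{0\}$. Otherwise, (7) shows that the choice $0$ is always within $2b\|g\|$ of the infimum. So the event $|i_0+\varepsilon_1\sigma Z|>x_0$ contributes at most $\delta\varepsilon_1/2$ when $x_0$ is large. Off this event, only triples with $d\le b(x_0+\|g\|)$ matter. They form a bounded set by (7), and a sufficiently fine finite net of it proves the claim.

Pad the excursions of $\mathcal E_0$ to a common length $L$, and put $\rho=\varepsilon/\varepsilon_1\le1-\eta$. We realize a triple in the menu $\rho\mathcal E_0$ by letting each arm independently run the excursion's policy with probability $\rho$, and $\bar\pi$ otherwise. Let $\tilde\varphi_m$ be the iterates of (3) with this menu at $\varepsilon$. They are $b$-Lipschitz. By the claim, scaling, and Proposition 1,
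$$\tilde\varphi_K(0)\le K\varepsilon\big(\kappa(\varepsilon_1)+\delta\big)+C.\tag{10}$$

*Step 2: changing the spending rate.* Choose $\beta_0\in(0,\alpha/2]$ so that $V$ is affine on each of $[\alpha-2\beta_0,\alpha]$ and $[\alpha,\alpha+2\beta_0]$. For $|\beta|\le\beta_0$, mix $y^*$ with an optimal solution at budget $\alpha\pm2\beta_0$. This gives a stationary $y_\beta\ge y^*/2$ with
$$c\cdot y_\beta\le\alpha+\beta,\qquad r\cdot y_\beta=R^{\rm LP}+\lambda\beta-b|\beta|,\qquad\|y_\beta-y^*\|\le C|\beta| .$$
Let $\bar\pi_\beta$ be its policy and $\mu_\beta$ its state marginal. The transition matrix of $\bar\pi_\beta$ dominates a fixed positive multiple of $\bar P$, so these chains mix uniformly in $\beta$.

Suppose all arms follow $\bar\pi_\beta$ from a given $X_0$. For $f\in\{c,\Delta\}$, the bias decomposition in the proof of Theorem 1 gives
$$\begin{aligned}\mathbb E\|X_j-\mu_\beta\|&\le C\big(\gamma^j\|X_0-\mu_\beta\|+N^{-1/2}\big),\\ \mathbb E\max_{j'\le j}\Big|\sum_{t\le j'}f\cdot(Y_t-y_\beta)\Big|&\le C\big(\|X_0-\mu_\beta\|+\sqrt{j/N}\big).\end{aligned}\tag{11}$$

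*Step 3: the plan.* Let $J=\lceil F^{3/4}\rceil$ and $t_1=F-J-L$, which exceeds $F/2$ for large $F$. Start the copies independently from $\mu$. Window $k$ has three phases.

1. Follow $\bar\pi$ for $t_1$ rounds, and observe $x=\sum_{t\le t_1}(c\cdot Y_t-\alpha)$. Choose $(u,i,d)\in\rho\mathcal E_0$ minimizing $b|x+u|+d+\tilde\varphi_{K-k}(i)$.
2. Follow $\bar\pi_\beta$ for $J$ rounds, where $\beta$ is $-(x+u)/J$ clipped to $[-\beta_0,\beta_0]$.
3. Realize the chosen triple in the last $L$ rounds.

Let $e_k=\mathbb E\|X_0-\mu\|$ in window $k$. Since $|u|\le C'\varepsilon$, (11) gives $\mathbb E|\beta|\le C'(e_k+\varepsilon)/J$. At the ends of phases 1 and 2, we therefore have $\mathbb E\|X-\mu\|\le o(1)(e_k+\varepsilon)$.

Phase 3 adds at most $C(\rho+N^{-1/2})$ to this distance. Thus $e_{k+1}\le e_k/2+C'\varepsilon$ for large $F$, and $e_k\le C'\varepsilon$ for all $k$. It follows that $\|X-\mu\|=o(\varepsilon)$ at the ends of phases 1 and 2, and that $\beta=o(\varepsilon)$.

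In phase 1, the cumulative excess cost is within $C$ of a martingale with second moment at most $C\varepsilon^2$. Let $x^*$ be the largest absolute value of this excess cost. Doob's inequality gives
$$\mathbb E\big(x^*+|u|-\beta_0J\big)^+\le C'\varepsilon^2/J=o(\varepsilon),\tag{12}$$
where we used $|u|\le C'$ and $\varepsilon\le\sqrt F$. In particular, $x+J\beta+u=o(\varepsilon)$.

In phase 3, the conditional mean of each $Y_t$ is linear in the starting distribution, and its fluctuation is $O(N^{-1/2})$. Each $Y_t$ is therefore within $o(\varepsilon)$ of the corresponding law of the scaled excursion. Likewise $I_{k+1}=i+o(\varepsilon)$.

*Step 4: reward.* By (5) and (11), the three phases contribute to $\ell_k$, up to $o(\varepsilon)$, the amounts
$$-\lambda x,\qquad J(b|\beta|-\lambda\beta),\qquad d-\lambda u .$$
Their sum is $b|x+u|+d+o(\varepsilon)$. If $b>0$, then (8) gives $x=I_k+M_{t_1}+o(\varepsilon)$. The minimum in phase 1 is a $b$-Lipschitz function of $x$, so Lemma 2, applied conditionally on the start of the window, gives
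$$\mathbb E\big[\ell_k+\tilde\varphi_{K-k}(I_{k+1})\big]\le\mathbb E\tilde\varphi_{K-k+1}(I_k)+o(\varepsilon).$$
This also holds when $b=0$, since then the minimum and all $\tilde\varphi_m$ vanish. Summing and using (10),
$$\sum_k\mathbb E\ell_k\le K\varepsilon\big(\kappa(\varepsilon_1)+\delta+o(1)\big)+C.\tag{13}$$

*Step 5: violation.* We have
$$W_k/N=\max_t\Big(\sum_{j\le t}(c\cdot Y_j-\alpha)-(1-\eta)\alpha(F-t)\Big)^+ .$$
Times in phase 1 contribute $o(\varepsilon)$ by (12), because $(1-\eta)\alpha\ge\beta_0$.

For later times, consider the path that starts at $x$, moves by $\beta$ in each round of phase 2, and then moves by the scaled excursion's mean excess costs. It bounds the cumulative excess cost from above, up to a uniform error $o(\varepsilon)$. It ends at $x+J\beta+u=o(\varepsilon)$. Each of its steps is at least $-(1-\eta)\alpha$, since $\beta\ge-\beta_0$ and $\rho\le1-\eta$. Hence $W_k/N=o(\varepsilon)$, that is, $\mathbb EW_k=o(\sqrt{NF})$.

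Lemma 1, (9) and (13) now give
$$R^{\rm LP}-R_{F,H}\le\frac{\kappa(\varepsilon_1)+\delta+o(1)}{\sqrt{NF}}+\frac CH.\tag{14}$$

*Step 6: uniformity in $N$.* With the menu $\{0\}$ and $\rho=0$, Steps 2–5 apply to every $\varepsilon$. They give (14) with $\kappa_\infty$ in place of $\kappa(\varepsilon_1)$. This handles all $\varepsilon$ large enough that $\kappa_\infty\le\kappa(\varepsilon)+\delta$.

The function $\kappa$ is bounded, monotone and continuous, so it is uniformly continuous in $\log\varepsilon$. We can therefore fix $\eta$ and finitely many values of $\varepsilon_1$ so that each remaining $\varepsilon$ satisfies $\varepsilon\le(1-\eta)\varepsilon_1$ and $\kappa(\varepsilon_1)\le\kappa(\varepsilon)+\delta$ for one of them. As $\delta$ is arbitrary, the lower bound on $R_{F,H}$ follows.

**Upper bound on $R_{F,H}$.** Take a feasible policy, and let $\mathcal L=\sum_k\mathbb E\ell_k$. Its unspent budget per arm, $z_k=\sum_t(\alpha-c\cdot Y_t)$, is nonnegative. So $\mathcal L\ge0$, which settles the case $b=0$. Assume $b>0$. We may also assume $\mathcal L\le K\varepsilon\kappa_\infty$, as otherwise (9) already gives the bound.

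*Step 1: a time when the arms are near equilibrium.* The vector $X_t-X_{t-1}\bar P$ is the sum of two terms of total mass zero. One has norm at most $C\Delta\cdot Y_t$, by (6). The other is a martingale difference with second moment at most $C/N$. Counting time from the start of the horizon, we obtain
$$\mathbb E\|X_t-\mu\|\le C\Big(\gamma^t+N^{-1/2}+\sum_{j\le t}\gamma^{t-j}\,\mathbb E\,\Delta\cdot Y_j\Big).$$
Sum over windows, and average over the within-window times $F-\lfloor\sqrt F\rfloor\le t<F$. For at least one such $t$, which we now fix,
$$\sum_{\text{windows}}\mathbb E\|X_t-\mu\|\le C\Big(1+\frac K{\sqrt N}+\frac{\mathcal L}{\sqrt F}\Big)\le C\Big(1+\frac{K\varepsilon}{\sqrt F}\Big).\tag{15}$$

*Step 2: the end of a window is almost an excursion.* Condition on the history through round $t$ of window $k$, and write $\mathbb E_t$ for this expectation. The conditional means of $Y_{t+1},\dots,Y_F$ satisfy the one-arm flow equations from $X_t$. Let $(u,i,d)$ be their triple, so that $i=\mathbb E_tI_{k+1}$. With $x=I_k+M_t-X_t\cdot g$, Eq. (8) gives
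$$x+u+\sum_{j\le t}w\cdot Y_j+\mathbb E_tz_k=0 .$$
Let $\varphi=\varphi_{K-k}$. By (5), $\lambda\ge b$ and Jensen's inequality,
$$\mathbb E_t\big[\ell_k+\varphi(I_{k+1})\big]\ge b|x+u|+d+\varphi(i).\tag{16}$$

Since $\mu$ has full support, we can write $\mu=(1-\vartheta)X_t+\vartheta\nu'$ for a distribution $\nu'$ and some $\vartheta\le\min\{1,C\|X_t-\mu\|\}$. Mix our path, with these weights, with the path that follows $\bar\pi$ from $\nu'$. The latter has a bounded triple and zero regret. The mixture is an excursion $(u',i',d')\in\mathcal E$ satisfying
$$d'=(1-\vartheta)d,\qquad|i'-i|\le C\vartheta,\qquad b|u'-u|\le\vartheta(d+C),$$
where the last bound uses (7). Replacing $(u,i,d)$ by $(u',i',d')$ raises the right side of (16) by at most $C\vartheta$, because the terms $\vartheta d$ cancel. Therefore
$$\mathbb E_t\big[\ell_k+\varphi(I_{k+1})\big]\ge\inf_{(u',i',d')\in\mathcal E}\big\{b|I_k+M_t+u'|+d'+\varphi(i')\big\}-C\|X_t-\mu\| .$$

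*Step 3: summation.* The infimum is $b$-Lipschitz in $M_t$. Lemma 2, applied conditionally on the start of the window, gives
$$\mathbb E\big[\ell_k+\varphi_{K-k}(I_{k+1})\big]\ge\mathbb E\varphi_{K-k+1}(I_k)-b\varepsilon\Big(\delta+C_\delta\frac{2\sqrt F+\mathbb E\ell_k}F\Big)-C\,\mathbb E\|X_t-\mu\| .$$
Sum over $k$. Using (15), Proposition 1 and $\mathcal L\le CK\sqrt F$, and enlarging $C_\delta$, we get
$$\mathcal L\ge K\varepsilon\big(\kappa(\varepsilon)-b\delta-C_\delta/\sqrt F\big)-C .$$
Since $\delta$ is arbitrary, (9) completes the proof. □

### A.3 Proof of Theorem 3

Notation in this subsection is local, and all constants are absolute. The window-level MDP has an optimal stationary policy. Under any stationary policy, the long-run reward from a given initial state equals the mean reward under some invariant distribution. We may therefore study processes that are stationary from window to window.

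Number the rounds of a window $t=0,\dots,F-1$. In round $t$, let

- $B+e_t$ be the number of bad arms;
- $q_t$ be the number of bad arms not pulled;
- $v_t$ be the number of good arms pulled;
- $x_t=e_t-q_t+v_t$ be the number of pulls minus $B$.

Let $\xi_t$ be the centered number of new failures. Its conditional variance is $p(1-p)(N-B-e_t-v_t)\le pN$. Since $p(N-B)=B$,
$$e_{t+1}=q_t-p(e_t+v_t)+\xi_t,\tag{17}$$
or equivalently,
$$e_{t+1}-e_t+(1+p)x_t=v_t-pq_t+\xi_t .\tag{18}$$

With sums over one window, put $Q=\mathbb E\sum q_t$, $Q'=\mathbb E\sum v_t$ and $z=-\mathbb E\sum x_t\ge0$. Equation (18) gives
$$Q'+(1+p)z=pQ.\tag{19}$$
The policy's loss per window relative to the LP is $\mathbb E\sum e_t=Q-Q'-z$, which lies in $[Q/2,Q]$. It suffices to show that the smallest achievable $Q$ has order
$$\Lambda=\min\Big\{F\sqrt N,\ \ \sqrt{NF}+(NF^2/p)^{1/3},\ \ \sqrt{NF/p}\Big\}.$$

**Lower bound on the reward.** Pull as many bad arms as the window's remaining budget allows, and pull no good arms. Write $\langle q,e\rangle=\mathbb E\sum_tq_te_t$, with associated norm $\|\cdot\|_2$. Then $\|\xi\|_2^2\le pNF$.

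Let $D_t=\sum_{j<t}x_j$ and $\Psi_t=e_t+(1+p)D_t$. By (18), $\Psi_{t+1}=\Psi_t-pq_t+\xi_t$. Square and sum, using $\mathbb E\Psi_0^2=\mathbb Ee_F^2$:
$$p\,\mathbb E\sum_tq_t(2\Psi_t-pq_t)=\|\xi\|_2^2+\mathbb E(e_F^2-\Psi_F^2).\tag{20}$$
If $D_F=0$, then $\Psi_F=e_F$. If $D_F<0$, then $q_{F-1}=0$, so $e_F$ has conditional mean $-pe_{F-1}$ and the same conditional variance as $\Psi_F$. The last term of (20) is thus at most $p^2\|e\|_2^2$.

If $q_t>0$, the budget is exhausted, so $D_{t+1}=(F-1-t)B$. Also $\Psi_t-pq_t=q_t-pe_t+(1+p)D_{t+1}$. Substituting in (20) and dividing by $p$,
$$2\|q\|_2^2+2B\sum_t(F-1-t)\,\mathbb Eq_t\le NF+p\|e\|_2^2+2p\langle q,e\rangle .$$
Squaring (17) and using stationarity gives
$$(1-p^2)\|e\|_2^2+2p\langle q,e\rangle=\|q\|_2^2+\|\xi\|_2^2 .$$
Since $p\le1-p^2$, we conclude that
$$\|q\|_2^2+2B\sum_t(F-1-t)\,\mathbb Eq_t\le2NF.\tag{21}$$

Cauchy–Schwarz gives $Q\le F\sqrt{2N}$, the first term of $\Lambda$. For any integer $J\ge1$, treating the last $J$ rounds and the earlier rounds separately in (21) gives
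$$Q\le\sqrt{2JNF}+\frac{NF}{BJ}.$$
Taking $J=\lceil(NF/B^2)^{1/3}\rceil$ gives the second term, because $B\asymp pN$.

If $F<N/p$, the second term is at most twice the third. Suppose instead that $F\ge N/p$. On the event $D_F<0$ all $q_t$ vanish, so $(1+p)|D_F|\le N+|\sum\xi_t|$ by (18). Then (19) gives
$$pQ\le N+\sqrt{pNF}\le2\sqrt{pNF}.$$
Hence $Q\lesssim\Lambda$ in all cases.

**Upper bound on the reward.** Consider any feasible stationary policy. We may assume $Q\le NF/3$, since $\Lambda\le NF$. Let $\bar q=\max_t\mathbb Eq_t$.

Backlog builds slowly, because $\mathbb Eq_{t+1}\le\mathbb Eq_t+pN$. Going back $F$ rounds from a maximizing time gives
$$Q\ge\sum_{j=0}^{F-1}(\bar q-jpN)^+\ge\frac{\bar q}2\min\Big\{F,\frac{\bar q}{2pN}\Big\}.$$
Consequently
$$\bar q\le Q,\qquad\bar q\le2\max\big\{Q/F,\ \sqrt{pNQ}\big\}.\tag{22}$$

Let $S$ be the sum of the $\xi_t$ over $m$ consecutive windows. Then
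$$\mathbb ES^2=p(1-p)\,m\Big(\frac{NF}{1+p}-Q+z\Big)\ge\frac{pNFm}6 .$$
Revealed one arm at a time, $S$ is a martingale with increments at most $1$ and predictable variation at most $pNFm$. Rosenthal's inequality bounds $\mathbb ES^4$ by a constant times the sum of the mean squared predictable variation and the fourth moments of the increments (Hall and Heyde 1980, Theorem 2.12). Since $pN\ge1$, this gives $\mathbb ES^4\lesssim(pNFm)^2$. Hölder's inequality then gives $\mathbb E|S|\ge a_1\sqrt{pNFm}$ for a constant $a_1>0$.

On the other hand, (18) and (19) give $\mathbb E|S|\le2\,\mathbb E|e_0|+2pmQ$. By (17), stationarity and $Q'\le pQ$,
$$\max_t\mathbb E|e_t|\le2\big(\bar q+p^2Q+\sqrt{pN}\big).$$
Thus $a_1\sqrt{pNFm}\le4(\bar q+pmQ)+4\sqrt{pN}$. Put $m_0=\lceil(8/a_1)^2\rceil$ and $a_2=a_1/16$. Then
$$\bar q+pmQ\ge2a_2\sqrt{pNFm}\qquad\text{for all }m\ge m_0.\tag{23}$$

In particular, $Q>0$. Choose $m=\lfloor a_2^2NF/(pQ^2)\rfloor$. If $m<m_0$, then $Q\gtrsim\sqrt{NF/p}\ge\Lambda$.

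Otherwise $pmQ\le a_2\sqrt{pNFm}$, and (23) gives $\bar q\gtrsim NF/Q$. The two inequalities in (22) now yield
$$Q\gtrsim\sqrt{NF},\qquad Q\gtrsim\min\big\{F\sqrt N,\ (NF^2/p)^{1/3}\big\}.$$
Together they imply $Q\gtrsim\Lambda$. □
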